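# Sharp stability thresholds for covariance estimation via misspecified directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance matrix can be estimated by regressing each variable on its parents in a directed acyclic graph (DAG) and solving the fitted equations. We ask when the resulting variances stay bounded, uniformly in the dimension, if the DAG is wrong and the true covariance matrix has condition number $\kappa$. For DAGs of maximal degree $q$ there is a sharp threshold at $\kappa=1+(4+o(1))/\sqrt q$. Below it the variance inflation is asymptotically negligible, and above it the variances can grow exponentially in the dimension. For in-degree $d$ the threshold is $1+(\sqrt8+o(1))/\sqrt d$, and for polytrees it is exactly $3+2\sqrt2$. The explosion affects the PC-DAG estimator of Rütimann and Bühlmann: we give well-conditioned models for which its concentration matrix is consistent while half of its variances are exponentially large.

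## 1 Introduction

Sparse DAGs give a convenient way to regularize a high-dimensional covariance matrix $\Sigma$. One fits a small regression at each node and computes the covariance matrix that the regressions imply. The PC-DAG estimator of Rütimann and Bühlmann [13] does this with a graph learned by the PC-algorithm [9, 15]. Their consistency theorem concerns $\Sigma^{-1}$ and assumes that a sparse true DAG can be recovered. They also apply the method to estimate $\Sigma$, including for data with no sparse DAG structure. In their denser DAG simulations the estimate of $\Sigma$ deteriorates, while that of $\Sigma^{-1}$ remains competitive.

This raises the question of how much a wrong DAG can inflate a variance. The question does not arise for undirected graphs, where maximum likelihood reproduces the diagonal whatever the graph [5]. In a DAG, each fitted variance is computed from the fitted covariances of the parents, so errors can be passed on and amplified.

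Two lines of work study this fit. The first gives guarantees when a sparse DAG model is correct, for the graph, the coefficients or the whole distribution [1, 7, 9]. The second treats the fit as an approximation, under the names of Vecchia approximation and factorized sparse approximate inverse [10, 17], with error bounds for special kernels and sparsity patterns [14]. Instability itself is familiar from time series, where a subset autoregression fitted by the Yule–Walker equations need not be causal; see [3]. A related phenomenon is the loss of positive definiteness under thresholding [8]. We know of no earlier determination of the condition numbers for which all sparse DAG fits are stable.

We find the following thresholds for boundedness of the fitted variances.

| Class of DAGs | Critical condition number |
|---|---|
| at most $q$ neighbors per node | $1+(4+o(1))/\sqrt q$ |
| at most $d$ parents per node | $1+(\sqrt8+o(1))/\sqrt d$ |
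| polytrees of any degree | $3+2\sqrt2$ |

Thus the usual assumption of bounded eigenvalues offers little protection to the fitted covariance matrix. By contrast, the fitted concentration matrix is bounded for every $\kappa$ and $d$.

Section 2 fixes the notation. Section 3 derives the thresholds and the worst-case behavior on both sides of them. Section 4 treats the PC-DAG estimator, with its estimated graph and parameters. The longer proofs are in the Appendix.

## 2 Graph terminology and the fitted covariance matrix

### 2.1 Graphs and norms

For a DAG $G$ on $\{1,\dots,p\}$, let $pa(i)$ be the set of parents of $i$. The *depth* of $G$ is the length of its longest directed path. We consider three classes, each with $p$ unrestricted:

- $\mathcal D_q$, in which every node has at most $q$ neighbors;
- $\mathcal I_d$, in which every node has at most $d$ parents;
- $\mathcal P$, the *polytrees*, whose skeleton is a forest.

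We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, $\circ$ for the entrywise product and $J$ for a square matrix of ones. The numerical radius $\omega(T)=\max\{|x^*Tx|:x\in\mathbb C^p,\ \|x\|=1\}$ is a norm with $\omega(T)\le\|T\|\le2\omega(T)$. Berger's power inequality $\omega(T^l)\le\omega(T)^l$, see [11], gives
$$\|T^l\|\le2\,\omega(T)^l.\tag{1}$$
We also use Schur's bound: $\|T\|^2$ is at most the largest absolute row sum times the largest absolute column sum.

### 2.2 Fitting a DAG

Let $\Sigma$ be any positive definite matrix. No Markov property is assumed. Define the regression coefficients and residual variances
$$B_{i,pa(i)}=\Sigma_{i,pa(i)}(\Sigma_{pa(i),pa(i)})^{-1},\qquad D_i=\Sigma_{ii}-B_{i,pa(i)}\Sigma_{pa(i),i},$$
with $B_{ij}=0$ for $j\notin pa(i)$. The fitted covariance matrix is
$$\Sigma_G=(I-B)^{-1}\operatorname{diag}(D_i)(I-B)^{-T},\qquad (\Sigma_G)_{ii}=\sum_j\Big(\sum_{l\ge0}B^l\Big)_{ij}^2D_j.\tag{2}$$
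Replacing $\Sigma$ by the sample covariance matrix gives the estimator $\hat\Sigma_G$ of [13].

For a class $\mathcal G$ of DAGs, put
$$V(\mathcal G,\kappa)=\sup\frac{\max_i(\Sigma_G)_{ii}}{\|\Sigma\|},\qquad N(\mathcal G,\kappa)=\sup\frac{\|\Sigma_G\|}{\|\Sigma\|}.$$
Both suprema run over all $G\in\mathcal G$ and all $\Sigma$ of condition number at most $\kappa$. Taking $\Sigma=I$ shows that $1\le V\le N$.

We need a Kantorovich-type inequality. If the spectrum of $\Sigma$ lies in $[1,\kappa]$, then $D_i\in[1,\kappa]$ and
$$\sum_jB_{ij}^2\le h(D_i)\le\gamma^2,\qquad h(D)=\frac{(\kappa-D)(D-1)}{\kappa},\quad\gamma=\frac{\kappa-1}{2\sqrt\kappa}.\tag{3}$$
To see this, let $a^T$ be row $i$ of $I-B$. Then $a^T\Sigma a=(\Sigma a)_i=D_i$, so
$$0\le a^T(\kappa I-\Sigma)(\Sigma-I)a\le(\kappa+1)D_i-D_i^2-\kappa\Big(1+\sum_jB_{ij}^2\Big).$$

For $G\in\mathcal I_d$ the absolute row sums of $B$ are therefore at most $\gamma\sqrt d$, and
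$$\|e_i^TB^l\|\le\gamma(\gamma\sqrt d)^{l-1}\qquad(l\ge1).\tag{4}$$
This gives bounded variances when $\gamma\sqrt d<1$, that is, up to $\kappa\approx1+2/\sqrt d$. We shall see that this elementary condition is not sharp.

For $d=1$, induction shows that $(\Sigma_G)_{ii}=\Sigma_{ii}$. For $d=2$ the variances can already be unbounded. Take the stationary AR(3) process whose first three autocorrelations are $-0.2,-0.7,0.55$. It exists because these equal $0.8\cos k\varphi$ with $\cos\varphi=-1/4$, and its spectral density is bounded above and away from zero. With $pa(t)=\{t-1,t-3\}$, the two coefficients add up to $0.35/0.3>1$. The fitted autoregressive polynomial thus has a root in $(0,1)$, and (2) is unbounded.

## 3 Stability of the fit

### 3.1 The concentration matrix

The concentration matrix has no threshold, even if some nodes have arbitrarily many children.

**Proposition 3.1.** *If $G\in\mathcal I_d$ and $\Sigma$ has condition number at most $\kappa$, then*
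$$\|\Sigma_G^{-1}\|\le(1+t+\dots+t^d)^2\,\|\Sigma^{-1}\|,\qquad t=\sqrt d\,(\kappa-1)/2.$$

*Proof.* Scale $\Sigma$ to have smallest eigenvalue 1. Let $b_k$ be the maximum of $\|B\|$ over DAGs in $\mathcal I_k$, so $b_0=0$. Fix such a DAG, with $1\le k\le d$, and a node $j$. Give each child $i$ of $j$ the parents $P_i=pa(i)\setminus\{j\}$, and give all other nodes no parents. The new DAG lies in $\mathcal I_{k-1}$; call its coefficient matrix $B'$. For a child $i$ of $j$ we have $(I-B')_{ij}=0$, and hence
$$B_{ij}=\frac{\operatorname{Cov}(X_i,X_j\mid X_{P_i})}{\operatorname{Var}(X_j\mid X_{P_i})}=\frac{\big[(I-B')(\Sigma-\frac{\kappa+1}2I)\big]_{ij}}{\operatorname{Var}(X_j\mid X_{P_i})},$$
where $X\sim\mathcal N(0,\Sigma)$. The denominator is at least 1, so each column of $B$ has norm at most $(1+b_{k-1})(\kappa-1)/2$. Since $\|Bx\|^2\le d\sum_{i,j}B_{ij}^2x_j^2$, we get $b_k\le t(1+b_{k-1})$. Finally, $\|\Sigma_G^{-1}\|\le(1+b_d)^2$. $\square$

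### 3.2 The covariance matrix for graphs of bounded degree

Write $\varepsilon=(\kappa-1)/(\kappa+1)$. After scaling, $\Sigma=I+H$ with $\|H\|\le\varepsilon$. The bound (4) overlooks that a node's covariances with its parents and with its children lie in the same row of $H$. A node which receives much can therefore transmit little. The first lemma makes this precise.

**Lemma 3.1.** *Let $\Sigma$ have condition number at most $\kappa$. Suppose that $\eta=\varepsilon q^{1/4}<1$, and put*
$$\bar\theta=\frac{\varepsilon\sqrt q}{2}\cdot\frac{1+\eta}{1-\eta}.$$

*(a) If $G\in\mathcal D_q$, then $\omega(B)\le\bar\theta$.*

*(b) If $G\in\mathcal D_q$ or $G\in\mathcal I_{\lfloor q/2\rfloor}$, then $\|e_i^TB^l\|\le2\bar\theta^{\,l}$ for all $i$ and $l$.*

To attain this bound we need positive coefficients, so that paths add up, together with an almost flat spectrum of $H$. The second lemma provides both.

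**Lemma 3.2.** *Let $r\ge11$ be prime, $0<\varepsilon<1$ and $L\ge1$. There are a DAG $G\in\mathcal D_{4r}\cap\mathcal I_{2r}$ and a matrix $\Sigma$ with unit diagonal and extreme eigenvalues $1\pm\varepsilon$ such that the following holds. The nodes form layers $0,\dots,L$ of size $2r^2$, and all edges lead from one layer to the next. Each block of $B$ joining consecutive layers is non-negative, with all row and column sums equal to*
$$\mu=\varepsilon\sqrt r\,(1-1/r).$$

The lemmas are proved in Appendices A and B. The graph in Lemma 3.2 is a natural choice for its covariance matrix: every edge carries a correlation at least $r-1$ times as large, in absolute value, as that of any non-adjacent pair. We can now state the main result.

**Theorem 3.1.** *Fix $\theta>0$ and let $\kappa_q=1+4\theta/\sqrt q$. Let $\mathcal G_q$ be either $\mathcal D_q$ or $\mathcal I_{\lfloor q/2\rfloor}$.*

*(a) If $\theta<1$, then, as $q\to\infty$,*
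$$V(\mathcal G_q,\kappa_q)\to1,\qquad N(\mathcal D_q,\kappa_q)\to\frac1{(1-\theta)^2}.$$

*(b) If $\theta>1$, then $V(\mathcal G_q,\kappa_q)=\infty$ for every large $q$, and the fitted variances can grow exponentially in $p$. Moreover, let $V_L$ be the same supremum restricted to depth at most $L$. Then $\liminf_LV_L^{1/(2L)}$ and $\limsup_LV_L^{1/(2L)}$ both tend to $\theta$ as $q\to\infty$.*

*Proof.* We have $\varepsilon\sim\gamma\sim2\theta/\sqrt q$, so $\eta\to0$ and $\bar\theta\to\theta$. Let $r$ be the largest prime not exceeding $q/4$. By the prime number theorem $4r/q\to1$. The DAG of Lemma 3.2 thus lies in $\mathcal G_q$ and has $\mu\to\theta$.

(a) By (2), (4) and Lemma 3.1(b),
$$V(\mathcal G_q,\kappa_q)^{1/2}\le1+\sum_{l\ge1}\min\{2\bar\theta^{\,l},\ \gamma(\gamma\sqrt q)^{l-1}\}.$$
Each summand tends to zero, and dominated convergence gives the first limit.

For $G\in\mathcal D_q$, Lemma 3.1(a) gives $x^T(I-B)x\ge(1-\bar\theta)\|x\|^2$. Hence, whenever $\bar\theta<1$,
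$$\|(I-B)^{-1}\|\le(1-\bar\theta)^{-1},\qquad\|\Sigma_G\|\le(1-\bar\theta)^{-2}\|\Sigma\|.\tag{5}$$
Conversely, evaluate the quadratic form of $\Sigma_G$ from Lemma 3.2 at the constant unit vector. This gives
$$\frac{\|\Sigma_G\|}{\|\Sigma\|}\ge\frac1{\kappa_q(L+1)}\sum_{l=0}^L(1+\mu+\dots+\mu^l)^2\longrightarrow\frac1{\kappa_q(1-\mu)^2}\qquad(L\to\infty).$$
The second limit follows.

(b) For a node $i$ in the last layer in Lemma 3.2, row $i$ of $B^L$ has sum $\mu^L$ and is supported on the $2r^2$ nodes of layer 0. These have $D_j=1$. By (2) and Cauchy–Schwarz,
$$(\Sigma_G)_{ii}\ge\mu^{2L}/(2r^2),\qquad\text{where }p=2r^2(L+1).$$
In the other direction, Lemma 3.1(b) gives $V_L\le4\big(\sum_{l\le L}\bar\theta^{\,l}\big)^2$. $\square$

Equivalently, as $\kappa\downarrow1$, the largest degree that guarantees bounded variances is asymptotic to $16/(\kappa-1)^2$, and the largest such in-degree is asymptotic to $8/(\kappa-1)^2$. For fixed $\kappa>1$ and large $d$, Lemma 3.2 and (4) show that the worst-case variance is multiplied by a factor of order $d$ in each generation.

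### 3.3 The covariance matrix for polytrees

In a polytree, two nodes are joined by at most one path. Here the worst case can be computed for every $\kappa$.

**Theorem 3.2.**
$$V(\mathcal P,\kappa)=\begin{cases}1,&1\le\kappa\le2,\\[2pt]\dfrac1{1-(\sqrt\kappa-\sqrt2)^2},&2\le\kappa<3+2\sqrt2,\\[8pt]\infty,&\kappa\ge3+2\sqrt2.\end{cases}$$

*Proof.* Scale so that $\|\Sigma\|=\kappa$, and write $v_i=(\Sigma_G)_{ii}$. Distinct parents of a node have disjoint ancestral sets, so they are uncorrelated under $\Sigma_G$. Thus
$$v_i=D_i+\sum_jB_{ij}^2v_j.\tag{6}$$
The condition $\kappa<3+2\sqrt2$ is equivalent to $\gamma<1$. In that case (3), (6) and induction give
$$v_i\le\max_{1\le D\le\kappa}\frac D{1-h(D)}=\max_{1\le D\le\kappa}\frac\kappa{D+2\kappa/D-\kappa-1}.$$
The maximum is attained at $D=\min\{\kappa,\sqrt{2\kappa}\}$, which yields the stated upper bound.

Appendix C shows that $\kappa V(\mathcal P,\kappa)\ge D\sum_{l\ge0}h(D)^l$ for every $D\in[1,\kappa]$. This matches the upper bound if $\gamma<1$. If $\gamma\ge1$, the series diverges at $D=(\kappa+1)/2$, where $h(D)=\gamma^2$. $\square$

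## 4 Stability and inconsistency of the PC-DAG estimator

Let the data be $n$ independent observations from $\mathcal N_p(0,\Sigma)$, where $p$ and $\Sigma$ may depend on $n$.

The PC-algorithm starts from the complete graph. For $|K|=0,1,\dots$ it deletes an edge $i-j$ if some set $K$ of other current neighbors of $i$, or of $j$, satisfies
$$\sqrt{n-|K|-3}\;|\operatorname{artanh}\hat\rho_{ij|K}|\le z_\alpha=\Phi^{-1}(1-\alpha/2).$$
Here $\hat\rho_{ij|K}$ is the sample partial correlation. If $i$ and $j$ end up non-adjacent with a common neighbor $k$, it orients $i\to k\leftarrow j$ exactly when $k$ is not in the set that deleted $i-j$. Further rules complete the equivalence class. The PC-DAG estimator $\hat\Sigma$ is $\hat\Sigma_G$ for a DAG $G$ in that class.

### 4.1 Below the threshold

We assume:

- **(A)** $p=O(n^a)$ for some $a<\infty$.
- **(B)** $q=O(n^{1/2-b})$ for some $0<b\le1/2$.
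- **(C)** The quantities in Lemma 3.1 satisfy $\eta<1$ and $\bar\theta\le\theta_0$ for a constant $\theta_0<1$.

The rates in (A) and (B) are those of [13], but here $q$ bounds the degree of the fitted graph. No true graph is assumed.

**Theorem 4.1.** *Under (A)–(C),*
$$\max_{G\in\mathcal D_q}\|\hat\Sigma_G-\Sigma_G\|=O_P\big(\|\Sigma\|\,q\sqrt{\log n/n}\big).$$
*In particular, $\|\hat\Sigma_{\hat G}\|\le\{(1-\theta_0)^{-2}+o_P(1)\}\|\Sigma\|$ for every data-dependent $\hat G\in\mathcal D_q$.*

*Proof.* Scale so that $\|\Sigma\|=1$. By (C), $\kappa$ is bounded. Gaussian covariance concentration [18, Section 4.7] and a union bound show that all principal submatrices of size at most $q+1$ are estimated with spectral error $O_P(\delta)$, where $\delta=\sqrt{q\log n/n}$. So, uniformly in $G$ and $i$, both $|\hat D_i-D_i|$ and the norm of row $i$ of $\hat B-B$ are $O_P(\delta)$. Each column of $\hat B-B$ has at most $q$ non-zero entries, whence $\|\hat B-B\|=O_P(\sqrt q\,\delta)=o_P(1)$. Now use (2), (5) and the resolvent identity. $\square$

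### 4.2 Above the threshold

One might hope that the PC-algorithm never selects an unstable graph, or that it signals the problem through conflicting orientations. The next theorem rules out both.

**Theorem 4.2.** *Fix $a>1/2$, $d\ge3$ and*
$$\kappa>\Big(\frac{\sqrt{d-1}+1}{\sqrt{d-1}-1}\Big)^4.\tag{7}$$
*There are constants $c,C>0$ and covariance matrices $\Sigma$ of dimension $p\sim n^a$, determinant 1 and condition number at most $\kappa$ such that the following holds. With probability tending to one, simultaneously for all $\alpha$ with $C\sqrt{\log n}\le z_\alpha\le c\sqrt n$:*

*(a) The PC-algorithm meets no orientation conflict and returns a single DAG in $\mathcal D_{2d}\cap\mathcal I_d$.*

*(b) The concentration matrix is consistent, and the Kullback–Leibler loss per variable vanishes:*
$$\|\hat\Sigma^{-1}-\Sigma^{-1}\|_{\max}\le C\sqrt{\frac{\log n}n},\qquad\frac{\operatorname{tr}(\Sigma\hat\Sigma^{-1})-\log\det(\Sigma\hat\Sigma^{-1})-p}{p}\le\frac C{\sqrt n}.$$

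*(c) At least half of the variances $\hat\Sigma_{ii}$ exceed $\exp(cp/\sqrt n)$.*

The right-hand side of (7) is $1+(8+o(1))/\sqrt d$, so every $\kappa>1$ is covered by some $d$. The proof rests on the following population statement, which is proved in Appendix D.

**Lemma 4.1.** *Let $d\ge3$ and assume (7). There are $\beta>1/d$ and $c_0>0$ with the following property. For all large $m$ and all $L\ge1$ there is a DAG $G\in\mathcal D_{2d}$ on layers $0,\dots,L$ of size $m$, in which layer 0 has no parents and every other node has $d$ parents, all in the preceding layer. There is also a matrix $\Sigma$ with determinant 1 and condition number at most $\kappa$ such that, uniformly in $L$:*

*(a) $B_{ij}=\beta+O(1/m)$ on the edges, $D_i=1+O(1/m)$, and $\|\Sigma_G^{-1}-\Sigma^{-1}\|_{\max}=O(1/m)$.*

*(b) $\rho_{ij|pa(i)}=O(1/m)$ if $j\ne i$ is not a parent of $i$ and does not lie in a later layer.*

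*(c) For $|K|\le2d$, we have $|\rho_{ij|K}|\ge c_0$ in each of three cases: $i$ and $j$ are adjacent; there is a path $i-k-j$ with a non-collider $k\notin K$; there is a collider $i\to k\leftarrow j$ with $k\in K$.*

Part (c) is a quantitative form of adjacency- and orientation-faithfulness [12].

*Proof of Theorem 4.2.* Apply the lemma with $m=\lceil\sqrt n\rceil$ and $L=\lceil n^{a-1/2}\rceil$. Put $\delta=\sqrt{\log n/n}$. With probability tending to one, the sample covariance matrix has entrywise error $O(\delta)$. The spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$, so the same error bound holds for all partial correlations of order at most $2d$, and for $\hat B_{ij}$ and $\hat D_i$. We work on this event.

(a) For large $C$ and small $c$, the tests accept in the situation of Lemma 4.1(b) and reject in those of Lemma 4.1(c). Hence no edge of $G$ is deleted while $|K|\le2d$. The parent sets remain available, so all other edges are gone after the stage $|K|=d$. All degrees are then at most $2d$, and sets with $|K|\ge2d$ are never used.

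By Lemma 4.1(c), the separating sets produce exactly the v-structures of $G$. Every edge of $G$ belongs to a v-structure, so the output is $G$ itself.

(b) The first bound follows from Lemma 4.1(a) and the bounded degree. Since $\det\Sigma=1$, the numerator in the second bound equals
$$\sum_i\big(s_i/\hat D_i+\log\hat D_i-1\big),\qquad s_i=\big[(I-\hat B)\Sigma(I-\hat B)^T\big]_{ii}.$$
By the normal equations, $s_i=D_i+O(\delta^2)=1+O(n^{-1/2})$. Also $\hat D_i=1+O(\delta)$, so $1/\hat D_i+\log\hat D_i-1=O(\delta^2)$. Each summand is therefore $O(n^{-1/2})$.

(c) Fix $\beta'\in(1/d,\beta)$. For large $n$, all fitted coefficients exceed $\beta'$ and all $\hat D_j$ exceed $1/2$. If $i$ lies in layer $l$, then row $i$ of $\hat B^l$ is supported on layer 0 and has sum at least $(\beta'd)^l$. By (2), $\hat\Sigma_{ii}\ge(\beta'd)^{2l}/(2m)$. Take $l\ge L/2$. $\square$

The true distribution in this example is itself a linear DAG model with unit error variances. Its degree is $2\lceil\sqrt n\rceil$, just outside the range $O(n^{1/2-b})$ allowed in [13]. Each edge that the PC-algorithm misses has a coefficient of order $n^{-1/2}$, but together these edges keep the system stable.

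## 5 Summary and discussion

For a well-conditioned covariance matrix, a sparse DAG fit always has a bounded concentration matrix. Bounded variances are guaranteed only below the thresholds of Theorems 3.1 and 3.2. Theorem 4.2 shows that neither consistency of $\hat\Sigma^{-1}$ nor a vanishing likelihood loss per variable protects against an explosion. The sample variances are uniformly consistent in the same example, so comparing them with the diagonal of $\hat\Sigma$ is a simple check before using it for, say, principal components.

The asymmetry between $\Sigma$ and $\Sigma^{-1}$ agrees with the denser simulations in [13], although we have not shown that the same mechanism operates there. Three questions remain open:

- The thresholds of Theorem 3.1 are asymptotic. Their exact values at fixed degree are unknown.
- In (7), $\kappa-1$ is asymptotically $\sqrt8$ times the critical value. We do not know whether conflict-free runs of the PC-algorithm can reach the threshold itself.
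- We have not located the threshold for the spectral norm when only the in-degree is bounded.

## Appendix

### A Proof of Lemma 3.1

Scale so that $\Sigma=I+H$ with $\|H\|\le\varepsilon$. Let $E_k$ be the matrix whose row $i$ equals $H_{i,P}(H_{P,P})^{k-1}$ on $P=pa(i)$ and vanishes elsewhere. The Neumann series gives
$$B=\sum_{k\ge1}(-1)^{k-1}E_k.$$
If $G\in\mathcal I_d$, then
$$\sum_j(E_k)_{ij}^2\le\varepsilon^{2k},\qquad\sum_i(E_k)_{ij}^2\le d^{k-1}\varepsilon^{2k}.\tag{8}$$
The first bound is immediate. For the second, note that $(E_k)_{ij}$ is a sum of at most $d^{k-1}$ products $H_{ij_1}H_{j_1j_2}\cdots H_{j_{k-1}j}$. By Cauchy–Schwarz, $(E_k)_{ij}^2\le d^{k-1}[(H\circ H)^k]_{ij}$. The column sums of $H\circ H$ are at most $\varepsilon^2$, which proves (8).

**Bounded degree.** Let $G\in\mathcal D_q$, and let $|E_1|$ be the entrywise absolute value of $E_1$. No edge has both orientations. So the symmetric matrix $|E_1|+|E_1|^T$ has entries $|H_{ij}|$ on the skeleton and zeros elsewhere, and its row sums are at most $\varepsilon\sqrt q$. Hence
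$$\omega(E_1)\le\tfrac12\big\||E_1|+|E_1|^T\big\|\le\varepsilon\sqrt q/2.$$
Every row and column of $E_k$ has at most $q$ non-zero entries. By (8) with $d=q$ and Schur's bound, $\|E_k\|\le\varepsilon\sqrt q\,\eta^{k-1}$. Summing over $k$,
$$\omega(B)\le\varepsilon\sqrt q\Big(\frac12+\frac\eta{1-\eta}\Big)=\bar\theta.$$
This proves (a). Together with (1), it also proves (b) for $\mathcal D_q$.

**Bounded in-degree.** Let $G\in\mathcal I_d$ with $d\le q/2$. Columns may now have many non-zero entries, so we work with squared entries. Define
$$\nu(E)=\omega(E\circ E)^{1/2}=\max_{x\ge0,\ \|x\|=1}\Big(\sum_{i,j}E_{ij}^2x_ix_j\Big)^{1/2}.$$
As a maximum of seminorms, $\nu$ satisfies the triangle inequality.

The matrix $E_1\circ E_1+(E_1\circ E_1)^T$ is entrywise at most $H\circ H$, so $\nu(E_1)\le\varepsilon/\sqrt2$. By (8) and Schur's bound, $\nu(E_k)\le\varepsilon(\varepsilon d^{1/4})^{k-1}\le\varepsilon\eta^{k-1}$. Therefore
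$$\sqrt d\,\nu(B)\le\frac{\varepsilon\sqrt q}2\Big(1+\frac{\sqrt2\,\eta}{1-\eta}\Big)\le\bar\theta.$$

Let $n_{ij}$ be the number of directed paths of length $l$ from $j$ to $i$. Cauchy–Schwarz over these paths and (1) give
$$(B^l)_{ij}^2\le n_{ij}\,[(B\circ B)^l]_{ij}\le2\,n_{ij}\,\nu(B)^{2l}.$$
Since $\sum_jn_{ij}\le d^l$, we obtain $\|e_i^TB^l\|^2\le2\bar\theta^{\,2l}$. $\square$

### B Proof of Lemma 3.2

Finite planes are a classical source of graphs with a flat non-trivial spectrum; see for example [4]. Here the non-trivial parts of two consecutive steps must also annihilate each other. We arrange this through the signs of Gauss sums.

**Parabolas.** Let $\chi$ be the quadratic character of $\mathbb F_r$, let $\psi(x)=\exp(2\pi\mathrm ix/r)$, and let $g=\sum_x\psi(x^2)$, so that $|g|=\sqrt r$. For $s\neq0$, define an operator on functions on $\mathbb F_r^2$ by
$$(T_sf)(z)=\sum_{x\in\mathbb F_r}f\big(z+(x,x^2/s)\big).$$
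It is a 0–1 matrix with $r$ ones in each row and column. The characters $z\mapsto\psi(uz_1+vz_2)$ form an orthogonal eigenbasis of $T_s-J/r$. The eigenvalue is 0 if $v=0$. If $v\ne0$, completing the square shows that it is
$$\sum_x\psi(ux+vx^2/s)=g\,\chi(v)\chi(s)\,\psi(\phi s),\qquad\phi=-u^2/(4v).\tag{9}$$

**Labels.** We choose $t_{l,0}\ne t_{l,1}$ in $\mathbb F_r$, for $0\le l\le L$, such that
$$\chi(t_{l,a}-t_{l-1,b})=(-1)^b\qquad(l\ge1;\ a,b\in\{0,1\}).\tag{10}$$
This can be done one layer at a time. Indeed, for $t\ne t'$ we have $\sum_x\chi((x-t)(x-t'))=-1$. So the number of $x$ with $\chi(x-t)=1$ and $\chi(x-t')=-1$ is
$$\frac14\sum_{x\ne t,t'}(1+\chi(x-t))(1-\chi(x-t'))\ge\frac{r-3}4\ge2.$$

**The graph.** The nodes are the triples $(l,a,z)$ with $0\le l\le L$, $a\in\{0,1\}$ and $z\in\mathbb F_r^2$. Let $M$ have the block $T_s$, with $s=t_{l,a}-t_{l-1,b}$, in block row $(l,a)$ and block column $(l-1,b)$, and zeros elsewhere. Let $j\to i$ be an edge of $G$ when $M_{ij}=1$. Each node has $2r$ parents and $2r$ children, except that layer 0 has no parents and layer $L$ has no children.

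**The covariance matrix.** Obtain $M_0$ from $M$ by replacing each block $T_s$ by $T_s-J/r$. On the subspace belonging to a character $(u,v)$, the matrix $M_0$ vanishes if $v=0$. Otherwise, by (9) and (10), its entry in row $(l,a)$ and column $(l-1,b)$ is
$$g\chi(v)\,\psi(\phi t_{l,a})\,(-1)^b\,\overline{\psi(\phi t_{l-1,b})}.$$
Conjugation by a diagonal unitary matrix turns this into
$$g\chi(v)\;Z\otimes\begin{pmatrix}1&-1\\1&-1\end{pmatrix},$$
where $Z$ is the shift matrix with $Z_{l,l-1}=1$. The $2\times2$ factor has norm 2 and square zero. Hence $\|M_0\|=2\sqrt r$ and $M_0^2=0$.

The ranges of $M_0$ and $M_0^T$ are therefore orthogonal, and the non-zero eigenvalues of $M_0+M_0^T$ are plus and minus the non-zero singular values of $M_0$. Thus
$$\Sigma=I+\frac\varepsilon{2\sqrt r}(M_0+M_0^T)$$
has extreme eigenvalues $1\pm\varepsilon$. Its restriction to any one layer is the identity, so the regression coefficients equal the covariances on the edges:
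$$B=\frac{\varepsilon(1-1/r)}{2\sqrt r}\,M.$$
Each block joining consecutive layers has row and column sums $\mu$. $\square$

### C The lower bound in Theorem 3.2

Fix $D\in[1,\kappa]$. Put $s=\kappa/D$, $t=\kappa+1-s$ and $c=\sqrt{(\kappa-s)(s-1)}$. The matrix
$$Q=\begin{pmatrix}t&c\\c&s\end{pmatrix}$$
has eigenvalues 1 and $\kappa$. Moreover, $c^2/s^2=h(D)$ and $t-c^2/s=D$.

Let $G$ be the complete $b$-ary tree of height $L$, with edges directed towards the root. For a non-leaf $i$, let $Ue_i=b^{-1/2}\mathbf 1_{pa(i)}$, and let $Ue_i=0$ for leaves. Let $\Pi$ be the orthogonal projection onto the vectors which vanish on the leaves and sum to zero over every parent set. Then $U$ maps the range of $\Pi$ isometrically onto a subspace orthogonal to that range. So
$$\Sigma=tI+c(U\Pi+\Pi U^T)+(s-t)U\Pi U^T$$
is an orthogonal direct sum of copies of $Q$ and of the scalar $t\in[1,\kappa]$. Its extreme eigenvalues are 1 and $\kappa$.

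For a non-leaf $i$, the number $\pi_i=\Pi_{ii}$ is 1 or $1-1/b$. For $j,k\in pa(i)$,
$$\Sigma_{jk}=t\,\mathbf 1_{\{j=k\}}+(s-t)\pi_i/b,\qquad\Sigma_{ij}=c\pi_i/\sqrt b,\qquad\Sigma_{ii}=t+O(1/b).$$
Consequently
$$B_{ij}=\frac{c\pi_i}{\sqrt b\,\{t+(s-t)\pi_i\}}.$$
As $b\to\infty$, we have $\sum_jB_{ij}^2\to h(D)$ and $D_i\to D$, uniformly over non-leaves. By (6), the fitted variance at the root has a limit of at least $D\sum_{l<L}h(D)^l$. Let $L\to\infty$. $\square$

### D Proof of Lemma 4.1

We use a sparse system with positive coefficients whose one unstable mode is cancelled by weak, dense negative coefficients. The idea is analogous to inhibitory stabilization in neural networks [16].

**Construction.** By (7) we can choose $\beta>1/d$ and $\lambda>2\sqrt{d-1}$ with
$$\beta\lambda<1,\qquad\Big(\frac{1+\beta\lambda}{1-\beta\lambda}\Big)^2\le\kappa.$$
Then $d\beta^2<d/\{4(d-1)\}<1/2$.

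Let $W$ be a sum of $d$ independent uniform $m\times m$ permutation matrices. We use two published facts about the limit $m\to\infty$.

- With probability tending to one, $\|W-dJ/m\|\le\lambda$. This is the theorem on new eigenvalues of random lifts [2], applied to two vertices joined by $d$ edges.
- The numbers of cycles of lengths $1,\dots,g_0$ in the multigraph $W+W^T$ converge to independent Poisson variables, for any fixed $g_0$ [6]. So the probability of girth greater than $g_0$ has a positive limit.

For large $m$, fix $W$ with both properties. The constant $g_0$ is chosen below. With $Z$ the shift matrix on the layers, put
$$B_1=\beta Z\otimes W,\qquad B_0=\beta Z\otimes(W-dJ/m).$$
Let $G$ be the DAG of $B_1$. Its skeleton has girth greater than $g_0$, because a cycle in it projects to a closed non-backtracking walk in $W+W^T$.

Let $X=(I-B_0)^{-1}\xi$ with $\xi\sim\mathcal N(0,I)$, and let $\Sigma=\operatorname{Cov}(X)$. Then $\det\Sigma=1$. Since $\|B_0\|\le\beta\lambda$, the condition number is at most $\kappa$.

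**Parts (a) and (b).** Write a bar for the average over a layer. The rows and columns of $W-dJ/m$ sum to zero. Hence $\bar X_l=\bar\xi_l$, and $\operatorname{Cov}(\bar\xi_l,X_j)$ is $1/m$ for $j$ in layer $l$ and zero otherwise. For $i$ in layer $l\ge1$,
$$\zeta_i:=X_i-\beta\sum_{k\in pa(i)}X_k=\xi_i-\beta d\,\bar\xi_{l-1},$$
and in layer 0 we put $\zeta_i=\xi_i$. Thus $\operatorname{Var}(\zeta_i)=1+O(1/m)$, and $\operatorname{Cov}(\zeta_i,X_j)=O(1/m)$ for every $j\ne i$ not in a later layer. As $\Sigma$ is well conditioned, this proves (b) and the first two claims in (a).

Finally, $(W-dJ/m)^T(W-dJ/m)=W^TW-d^2J/m$. So both $\Sigma^{-1}$ and $\Sigma_G^{-1}$ are entrywise within $O(1/m)$ of $(I-B_1)^T(I-B_1)$, which completes (a).

**Part (c): reduction to a forest.** Let $S$ consist of $i$, $j$, the set $K$ and, where applicable, $k$. Then $|S|\le2d+3$. Let $F$ be the union of all directed paths of length at most $R$ which end in $S$, where $R\ge1$.

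Distances along a shortest cycle of $F$ equal distances in $F$. So at most $4R+1$ nodes of such a cycle lie within distance $R$ of any one element of $S$. If we take $g_0=(2d+3)(4R+1)$, it follows that $F$ is a forest.

Let $Y$ solve the linear equations on $F$ with coefficients $\beta$ and the same errors $\xi$. For $u\in S$, compare both $X_u$ and $Y_u$ with $\sum_{l\le R}(B_1^l\xi)_u$. We have $(W-dJ/m)^l=W^l-d^lJ/m$ for $l\ge1$, and a directed path to $u$ in $F$ is determined by its first node. Therefore
$$\{E(X_u-Y_u)^2\}^{1/2}\le\sum_{l>R}(\beta\lambda)^l+\sum_{l=1}^R\frac{(\beta d)^l}{\sqrt m}+\Big(\sum_{l>R}(d\beta^2)^l\Big)^{1/2}.$$
This is arbitrarily small if first $R$ and then $m$ is large. The matrix $\Sigma_{S,S}$ has bounded size and spectrum in $[1/\kappa,\kappa]$. We can thus choose $R$ so that, for all large $m$, the partial correlations of $X_S$ and $Y_S$ differ by at most $\beta^2/32$.

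It now suffices to prove the lower bound $\beta^2/16$ for $Y$, which gives (c) with $c_0=\beta^2/32$. In the rest of the proof, $\rho$ refers to $Y$.

**Part (c): edges.** All variances of $Y$ are at most $(1-d\beta^2)^{-1}\le2$. All diagonal entries of its concentration matrix are at most $1+d\beta^2\le2$, and marginalization can only decrease them.

Let $i\to j$ be an edge and let $K$ be arbitrary. Remove $j$ from $F$. Let $K_1$ be the part of $K$ in the components of the other parents of $j$, let $K_2$ be the part in the components of its children, and let $K_0$ be the rest. The density of $(Y_i,Y_j,Y_K)$ factorizes as
$$f(y_i,y_{K_0})\,f(y_{K_1})\,f(y_j\mid y_i,y_{K_1})\,f(y_{K_2}\mid y_j).$$
Only the third factor involves both $y_i$ and $y_j$. It is a normal density whose mean is $\beta y_i$ plus a linear function of $y_{K_1}$, and whose variance is at most 2. The $(i,j)$ entry of the concentration matrix of $(Y_i,Y_j,Y_K)$ thus has absolute value at least $\beta/2$, and
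$$|\rho_{ij|K}|\ge\beta/4.\tag{11}$$

**Part (c): triples.** Suppose that $k\notin K$ is a non-collider between $i$ and $j$. Conditioning on $k$ blocks their only path, so $\rho_{ij|K\cup\{k\}}=0$. The recursion for partial correlations gives $\rho_{ij|K}=\rho_{ik|K}\,\rho_{jk|K}$.

Suppose instead that $k\in K$ is a collider. Given $Y_k$, the components of $F-k$ containing children of $k$ are independent of all other variables. We may therefore drop their nodes from $K$, leaving a set $K'\cup\{k\}$ with $k\notin K'$. Now $\rho_{ij|K'}=0$, and the recursion gives $|\rho_{ij|K}|\ge|\rho_{ik|K'}\,\rho_{jk|K'}|$.

In both cases (11) yields $|\rho_{ij|K}|\ge\beta^2/16$. $\square$
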